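# Low Rank versus Sparse Spectra: A Short Proof of the LoCA Expressivity Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank and frequency-domain adapters both store a weight update in few parameters. The main theorem behind Location-aware Cosine Adaptation (LoCA) ranks them on a $K\times K$ Gaussian update, for ranks $r<K/3$. From worst to best, the order is: random Fourier locations, rank $r$, the best Fourier locations, and the best individual Fourier coefficients. However, the published argument leads to integrals that are compared numerically for selected $K$ and $r$. We give a short proof for every pair $(K,r)$ for which the theorem's budgets are integers, and for every $K\ge14$ when they are rounded down. Its three inequalities follow from test vectors with two nonzero entries, two polynomial inequalities, and one tangent line. No eigenvalue density, limit law or numerical integration is needed.

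## 1 Introduction

Adapting a large pre-trained model is much cheaper when each weight update is restricted to a small parametric family. LoRA (Hu et al., 2021) uses matrices of low rank. FourierFT (Gao et al., 2024) uses matrices whose Fourier spectrum is supported on a few random locations. It is natural to ask which family approximates a typical update better at the same cost.

Du et al. (2025) study this question for Gaussian updates. Their Theorem 1 says that random frequencies lose to low rank while well-chosen frequencies beat it, and this motivates their method LoCA. Their argument computes the covariance of the Fourier coefficients, derives the joint density of the Wishart eigenvalues, and writes the errors as integrals. Tracy–Widom asymptotics give the first inequality for $r=1$ and large $K$. Its other cases, and the other two inequalities, are checked numerically. We know of no later proof.

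In this work, we avoid evaluating the errors. Instead, we bound the energy that each method retains by linear or logarithmic expressions. The low-rank energy lies below three straight lines, and the energy of the best Fourier locations lies above a concave curve. Comparing them takes three values of that curve and five small cases. The other two comparisons take a paragraph or two each.

## 2 Preliminary Analysis of Gaussian Weight Updates

Throughout, $W\in\mathbb R^{K\times K}$ has independent $\mathcal N(0,1)$ entries, $\lambda_1\ge\dots\ge\lambda_K$ are the eigenvalues of $W^TW$, the rank satisfies $1\le r\le K$, and $k=Kr$.

**Fourier coordinates.** Let $F$ be the unitary two-dimensional discrete Fourier transform of $W$, so that $F_{-\omega}=\overline{F_\omega}$. A *location* is a set $\{\omega,-\omega\}\subset\mathbb Z_K^2$. There are $m$ singletons, where $m=1$ for odd $K$ and $m=4$ for even $K$, and there are $M=(K^2-m)/2$ pairs.

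Give a singleton the real coordinate $F_\omega$, and give a pair the coordinates $\sqrt2\operatorname{Re}F_\omega$ and $\sqrt2\operatorname{Im}F_\omega$. By Parseval's identity, this is an orthogonal change of variables. Hence the $K^2$ coordinates are again independent $\mathcal N(0,1)$ variables. The *energy* of a location is the sum of its squared coordinates. These energies are independent, with $M$ of them $\chi^2_2$ and $m$ of them $\chi_1^2$.

**Standard tools.** We use the following three facts.

**(T1)** $W$ has the same singular values in law as an upper bidiagonal matrix $B$ with independent entries $B_{jj}\sim\chi_{K-j+1}$ and $B_{j,j+1}\sim\chi_{K-j}$ (Silverstein, 1985; Dumitriu & Edelman, 2002).

**(T2)** A standard Gaussian $p\times q$ matrix $G$ satisfies $\mathbb E\|G\|_{\rm op}^2\le(\sqrt p+\sqrt q)^2$. This is the squared Chevet inequality with identity weights (Frangella et al., 2023).

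**(T3)** Let $Y$ be the $(j+1)$-th largest of $n$ independent standard exponential variables, where $1\le j<n$. The $j$ largest, taken in random order, are distributed as $Y+E_1,\dots,Y+E_j$, where the $E_i$ are standard exponentials independent of each other and of $Y$. Moreover, $\mathbb EY=\sum_{i=j+1}^n1/i$ (Rényi, 1953).

The trapezoid rule overestimates $\int_j^n dx/x$, so (T3) gives
$$\mathbb EY\ge\ln\frac nj-\frac1{2j}+\frac1{2n}.\tag{1}$$

The next proposition, derived in Appendix B, contains everything we need about the eigenvalues.

**Proposition 1.** *Let $S_R=\mathbb E(\lambda_1+\dots+\lambda_r)$. Then:*

*(a) $S_R>2k$ if $r<K/3$.*

*(b) $S_R\le4k$.*

*(c) $S_R\le\frac94k+\frac5{36}K^2$. For $K=6$, the constant $\frac5{36}$ can be replaced by $\frac5{38}$.*

*(d) $S_R\le\frac{64}{47}k+\frac{15+7/K}{47}K^2$ if $K\ge9$.*

## 3 Comparison between Low-Rank and Sparse Fourier Approximation

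A rank-$r$ factorization stores $N_0=2k$ numbers. Following Du et al. (2025), we compare four approximations of $W$.

- $\hat W_R$ is the best approximation of rank $r$.
- $\hat W_F^{(1)}$ keeps $N_1=k$ locations, drawn at random independently of $W$.
- $\hat W_F^{(2)}$ keeps the $N_2=2k/3$ locations of largest energy. Each costs two coefficients and one index.
- $\hat W_F^{(3)}$ keeps the $N_3=k$ real coordinates of largest magnitude. Each costs one coefficient and one index.

The reconstruction error is $L(W,\hat W)=\|W-\hat W\|_F^2$. Expectations include the random choice of locations.

**Theorem 1.** *Let $1\le r<K/3$. Whenever $N_2=2Kr/3$ is an integer,*
$$\mathbb E L(W,\hat W_F^{(1)})>\mathbb E L(W,\hat W_R)>\mathbb E L(W,\hat W_F^{(2)})>\mathbb E L(W,\hat W_F^{(3)}).$$
*For $K\ge14$, the same holds for all such $r$ with $N_2=\lfloor2Kr/3\rfloor$.*

The first assertion is Theorem 1 of Du et al. (2025), with the conventions used in their proof. They give no rounding rule, and the second assertion supplies one. It needs some lower bound on $K$, because the rounded statement is false for $K=4$. Appendix A explains these points, and Appendix C proves the theorem.

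The discrete cosine transform is also orthogonal, so its $k$ largest coefficients have the same law as those kept by $\hat W_F^{(3)}$. As Du et al. observe, the ranking therefore carries over to the cosine basis used in LoCA.

## 4 Related Work

The closest work is Du et al. (2025). The statement of the theorem, the chi-square description of the Fourier energies, and the bound $2Kr$ for random locations are theirs. We rederive the last two. Other comparisons address different questions. Zeng & Lee (2023) ask which networks low-rank adapters can represent, and Bergach (2026) compares cosine and low-rank parameterizations experimentally.

Our techniques are classical. Bounding an expectation by a polynomial majorant is the Chebyshev–Markov moment method (Karlin & Studden, 1966). Wishart moments are well known (Bishop et al., 2018), as is the normalization by the trace; see Forrester & Nishigaki (2026) for the complex case. Threshold bounds for order statistics appear in Bertsimas et al. (2006). Boucheron & Thomas (2012) combine Rényi's representation with monotone hazard rates. Our contribution is a choice of test vectors, polynomials and tangent line that is accurate enough for the whole range $r<K/3$.

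## 5 Conclusion

This paper proves the LoCA expressivity theorem by estimates that can be checked by hand. The Fourier side needs only exponential order statistics. The low-rank side needs only the bidiagonal model, five trace moments and the standard bound on the operator norm.

## A Justification of Conventions

This appendix is not used in the proof.

**Counting locations.** The main text of Du et al. (2025) writes $N_2=\frac23N_0=4Kr/3$. This has to count real coefficients, two per location, and their proof indeed sums over $2Kr/3$ locations. Keeping $4Kr/3$ locations would cost twice the budget. It would also make the last inequality false, since $Kr$ locations already suffice to contain the $Kr$ largest coordinates.

**Ranking locations.** We rank by energy, counting both members of a conjugate pair. This is the ranking by the matrix $F^H$ in their proof.

**Rounding.** Take $(K,r)=(4,1)$ and $N_2=\lfloor8/3\rfloor=2$. Merging the four singletons into two pairs can only increase the sum of the two largest energies. By (T3), the mean of this sum is therefore at most $4(1+\frac13+\dots+\frac18)<8.872$. On the other hand, (T1) with $v=(15,11,3,0)^T$ gives
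$$\mathbb E\lambda_1\ge\frac{\mathbb E\|B^Tv\|^2}{\|v\|^2}=\frac{2207+2640/\pi+33\pi}{355}>8.876.$$
So rounding down reverses the middle inequality here. We make no claim for the other twelve pairs with $K\le13$ for which $2Kr/3$ is not an integer.

## B Derivation of Proposition 1

**Part (a).** Take $B$ from (T1), and consider the $r$ orthonormal vectors $v_j=(e_j+e_{j+1})/\sqrt2$ for $j=1,3,\dots,2r-1$. With $d=K-j\ge3$,
$$\mathbb E\|B^Tv_j\|^2=\tfrac12\,\mathbb E\left[B_{jj}^2+(B_{j,j+1}+B_{j+1,j+1})^2+B_{j+1,j+2}^2\right]=2d+(\mathbb E\chi_d)^2.$$
The formula $\mathbb E\chi_d=\sqrt2\,\Gamma(\frac{d+1}2)/\Gamma(\frac d2)$ gives $(\mathbb E\chi_d)^2>\mathbb E\chi_d\,\mathbb E\chi_{d-1}=d-1$. By Ky Fan's maximum principle, the $r$ largest eigenvalues of $BB^T$ sum to at least $\sum_j\|B^Tv_j\|^2$. Since $K\ge3r+1$,
$$S_R>\sum_j\big(3(K-j)-1\big)=2Kr+r(K-3r-1)\ge2k.$$

**Part (b).** By (T2), $S_R\le r\,\mathbb E\lambda_1\le4k$.

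**Parts (c) and (d).** Put $A=W^TW$, $p_j=\operatorname{tr}A^j$ and $x_i=K\lambda_i/p_1$. Write $\langle f\rangle=\frac1K\mathbb E\sum_{i=1}^Kf(x_i)$. The length and direction of a standard Gaussian vector are independent, so $p_1\sim\chi^2_{K^2}$ is independent of $(x_1,\dots,x_K)$. In particular, $S_R=K\,\mathbb E\sum_{i\le r}x_i$.

Suppose that $a>0$ and $f(x)\ge\max(0,ax-b)$ for all $x\ge0$. Then $\sum_{i\le r}(ax_i-b)\le\sum_{i\le K}f(x_i)$, and therefore
$$S_R\le\frac{bk+\langle f\rangle K^2}a.\tag{2}$$
We use the two polynomials
$$\begin{aligned}
f_3(x)&=x(x-1)^2,\\
f_5(x)&=x^5-11x^4+40x^3-44x^2+15x=\tfrac x4\left[(2x^2-11x+7)^2+11(x-1)^2\right].
\end{aligned}$$
Both are nonnegative for $x\ge0$, and so are
$$\begin{aligned}
f_3(x)-(16x-36)&=(x+4)(x-3)^2,\\
f_5(x)-(47x-64)&=(x+1)(x-2)^2(x-4)^2.
\end{aligned}$$
It remains to compute $\langle f_3\rangle$ and $\langle f_5\rangle$.

Gaussian integration by parts says that $\mathbb E\operatorname{tr}(W^TV)=\mathbb E\operatorname{div}V$ for a polynomial matrix field $V(W)$. The product rule gives
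$$\operatorname{div}(WA^j)=\sum_{i=0}^jp_ip_{j-i}+jp_j,\qquad p_0=K,$$
where the sum comes from the $j+1$ factors $W$ and the last term from the $j$ factors $W^T$. Taking $V=WA^j$, $V=p_jW$ and $V=p_2WA$ yields
$$\mathbb Ep_{j+1}=j\,\mathbb Ep_j+\sum_{i=0}^j\mathbb E[p_ip_{j-i}],\qquad \mathbb E[p_1p_j]=(K^2+2j)\,\mathbb Ep_j,$$
$$\mathbb E[p_2^2]=(2K+1)\,\mathbb E[p_1p_2]+4\,\mathbb Ep_3.$$
Writing $\mathbb Ep_j=K^2\mu_j$, we obtain in turn
$$\mu_1=1,\qquad\mu_2=2K+1,\qquad\mu_3=5K^2+6K+4,$$
$$\mu_4=14K^3+29K^2+42K+20,\qquad\mu_5=42K^4+130K^3+305K^2+320K+148.$$
By independence,
$$\langle x^j\rangle=K^{j-1}\frac{\mathbb Ep_j}{\mathbb E[p_1^j]}=\frac{K^{j-1}\mu_j}{\prod_{i=1}^{j-1}(K^2+2i)}.$$
Substituting, we find
$$\langle f_3\rangle=2+\frac{4K^3-18K^2-8K-8}{(K^2+2)(K^2+4)},$$
$$\langle f_5\rangle=15+\frac{7K^7-(13K-116)K^5-(860K-5184)K^3-9216K^2-8448K}{(K^2+2)(K^2+4)(K^2+6)(K^2+8)}.$$
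The inequality $(K-9)^2\ge0$ gives $4K^3-18K^2\le\frac29K^4$, so $\langle f_3\rangle\le\frac{20}9$. At $K=6$, the exact value is $\frac{40}{19}$. For $K\ge9$, the second numerator is at most $7K^7$, so $\langle f_5\rangle\le15+7/K$. Eq. (2) now gives (c) and (d). ∎

## C Proof of Theorem 1

Let $S_i$ be the expected sum of the squared coordinates kept by $\hat W_F^{(i)}$. By orthogonality, its expected error is $K^2-S_i$. By the Eckart–Young theorem, the expected error of $\hat W_R$ is $K^2-S_R$. We must therefore show that
$$S_1<S_R<S_2<S_3.$$
Write $N=\lfloor2k/3\rfloor$. Either hypothesis of the theorem implies $K\ge6$.

### C.1 Random Locations versus Low Rank

Each location has mean energy at most $2$, and the locations are chosen independently of $W$. By Proposition 1(a), $S_1\le2k<S_R$.

### C.2 Low Rank versus the Best Locations

Put $u=N/M$ and $\psi(u)=u(1-\ln u)$. Since $N\le2K(K-1)/9$ and $2M\ge K^2-4\ge K(K-1)$, we have $u\le4/9$. Discard the singletons, and recall that a $\chi_2^2$ variable is twice a standard exponential. Then (T3) and Eq. (1) give
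$$S_2\ge2N(1-\ln u)-1+u>2M\psi(u)-1.\tag{3}$$

**The case $K\ge12$.** Set $\varepsilon=0$ if $3\mid k$. Otherwise set $\varepsilon=1$, in which case $K\ge14$ and $N\ge9$. In both cases, $k\le\frac32N+\varepsilon$ and $N\ge8$.

If $u\le1/10$, then $1-\ln u>3.3$. Eq. (3) and Proposition 1(b) give
$$S_2>6.6N-1>6N+4\varepsilon\ge4k\ge S_R.$$

Now let $u\ge1/10$. Since $K^2\le2M+4$, any bound $S_R\le\tau k+CK^2$ with $\tau,C\ge0$ implies
$$\frac{S_R+1}{2M}\le\frac{3\tau}4u+\left[C+\frac{1+\tau\varepsilon+4C}{K^2-4}\right].$$
For bounds (c) and (d), the bracket decreases with $K$. Evaluating it at $(K,\varepsilon)=(12,0)$ and $(14,1)$ shows that it is below $0.16$ for (c) and below $0.35$ for (d). Hence
$$\frac{S_R+1}{2M}\le\min\left\{\frac{27}{16}u+0.16,\ \ \frac{48}{47}u+0.35\right\}.$$
We have
$$\psi(1/10)>0.330,\qquad\psi(2/7)>0.643,\qquad\psi(4/9)>0.804.$$
So $\psi$ exceeds the first line at both ends of $[\frac1{10},\frac27]$, and the second line at both ends of $[\frac27,\frac49]$. By concavity, it does so throughout these intervals. Eq. (3) then gives $S_2>S_R$.

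**The case $K\le11$.** Exactly five pairs have $r<K/3$ and $3\mid Kr$. In each of them, the first bound in Eq. (3) exceeds a bound from Proposition 1.

| $(K,r)$ | $N$ | $M$ | Upper bound on $S_R$ | Lower bound on $S_2$ |
|---|---|---|---|---|
| $(6,1)$ | 4 | 16 | 18.24, by (c) | 18.34 |
| $(9,1)$ | 6 | 40 | 31.50, by (c) | 33.91 |
| $(9,2)$ | 12 | 40 | 51.75, by (c) | 52.19 |
| $(10,3)$ | 20 | 48 | 74.26, by (d) | 74.43 |
| $(11,3)$ | 22 | 60 | 85.20, by (d) | 87.51 |

### C.3 The Best Locations versus the Best Coefficients

Let $s=K/r=K^2/k>3$.

**Upper bound on $S_2$.** For $\theta\ge0$, any $N$ of the location energies $\xi_i$ sum to at most $N\theta+\sum_i(\xi_i-\theta)_+$. The function $(x-\theta)_+$ is superadditive on $[0,\infty)$, so
$$2\,\mathbb E(\chi_1^2-\theta)_+\le\mathbb E(\chi^2_2-\theta)_+=2e^{-\theta/2}.$$
Thus $S_2\le\frac23k\theta+K^2e^{-\theta/2}$. Taking $\theta=2\ln(3s/4)$ gives
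$$\frac{S_2}k\le\frac43\left(1+\ln\frac{3s}4\right)<0.950+1.334\ln s.\tag{4}$$

**Lower bound on $S_3$.** Let $Z$ be standard normal and $E$ standard exponential. Define the increasing function $Q$ by $\mathbb P(Z^2>Q(y))=e^{-y}$, so that $Q(E)\sim\chi^2_1$. Its derivative is the ratio of the $\chi_1^2$ tail to the $\chi^2_1$ density at $Q(y)$:
$$Q'(y)=\int_0^\infty\left(1+\frac v{Q(y)}\right)^{-1/2}e^{-v/2}\,dv.$$
This increases with $y$, so $Q$ is convex. Therefore
$$g(y)=\mathbb E\,Q(y+E)=e^y\int_y^\infty Q(v)e^{-v}\,dv$$
is convex too, and $g'=g-Q$.

We take the tangent to $g$ at $y_0=-\ln\mathbb P(|Z|>1)<1.148$, where $Q(y_0)=1$. With $\varphi$ and $\Phi$ the normal density and distribution function, integration by parts gives
$$g(y_0)=\mathbb E\left[Z^2\,\middle|\,|Z|>1\right]=1+c,\qquad c=\frac{\varphi(1)}{1-\Phi(1)}>1.525.$$
Hence $g'(y_0)=c$ and $g(y)\ge1+c(1+y-y_0)$. Apply (T3) with $n=K^2$ and $j=k$. Together with Eq. (1), this gives
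$$\frac{S_3}k=\mathbb E\,g(Y)\ge1+c\left(\ln s-0.148-\frac1{2k}\right)>0.774+1.525\ln s-\frac{0.763}k.\tag{5}$$

**Comparison.** Subtracting Eq. (4) from Eq. (5), we get
$$\frac{S_3-S_2}k>0.191\ln s-0.176-\frac{0.763}k.$$
The right side increases in both $s$ and $k$. For $r=1$, $r=2$ and $r\ge3$, the pair $(s,k)$ is coordinatewise at least $(6,6)$, $(3.5,14)$ and $(3,30)$, respectively. At each of these points, the right side exceeds $0.008$. Hence $S_3>S_2$, which completes the proof. ∎
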